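# NP-COMPLETENESS OF A NONCONVEX PATTERN SEPARATION MODEL: A DIRECT PROOF FROM SATISFIABILITY

Claude

*Autonomous unpublished manuscript*

JANUARY 2027

**Abstract.** Mangasarian, Setiono and Wolberg proved that, for rational data, it is NP-complete to decide whether their 2-norm pattern separation program has a nonpositive minimum. Their proof rests on the NP-completeness of the partition problem. Here the theorem is derived from Cook's theorem in a single step: one pattern set is the origin, the other is given by one row per clause, and one identity verifies the reduction. Two additional points show that the problem is strongly NP-complete for disjoint pattern sets with intersecting convex hulls. The polynomial solvability of the companion $\infty$-norm program is included for completeness.

**1. Introduction.** The problem considered here is that of placing two parallel planes so as to separate two finite point sets as well as possible. Let the nonempty sets $\mathcal A$ and $\mathcal B$ in $R^n$ be listed as the rows of matrices $A\in R^{m\times n}$ and $B\in R^{k\times n}$. One seeks a normal $c$ and numbers $\alpha,\beta$ such that $\mathcal A$ lies in the halfspace $xc\ge\alpha$, $\mathcal B$ lies in the halfspace $xc\le\beta$, and the overlap $\beta-\alpha$ is least. To exclude the useless choice $c=0$, Mangasarian, Setiono and Wolberg [6], following the multisurface method [5], consider the nonconvex program

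$$\mu(A,B):=\min_{c,\alpha,\beta}\left\{\beta-\alpha \;\middle|\; Ac\ge e\alpha,\ Bc\le e\beta,\ -e\le c\le e,\ \|c\|_2^2\ge n\right\}. \tag{1.1}$$

Their main result [6, Theorem 3.1] is that deciding whether $\mu(A,B)\le0$ is NP-complete for rational $A$ and $B$. They also show that an $\infty$-norm version is solvable in polynomial time [6, Theorem 3.2]. Mangasarian and Shiau [7] had found the same contrast for the maximization of a norm over a polytope.

The reduction in [6] is short, but it leaves most of the work to the NP-completeness of the partition problem. In the reference used there, Garey and Johnson [2, Section 3.1], that fact takes three reductions, so the whole argument runs

$$\text{satisfiability}\to\text{3-satisfiability}\to\text{3-dimensional matching}\to\text{partition}\to(1.1).$$

There are shorter routes through the subset sum problem. These too must pack many constraints into the digits of large integers, rule out carries, and balance the two sides of the resulting equation. None of this is needed for (1.1), which accepts any number of inequalities as they stand.

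Our purpose is to prove the full theorem by the single reduction

$$\text{satisfiability}\to(1.1)$$

(Theorem 2.1). This reduction is about as long as the last step of the chain above, and the simplification is that the other three steps disappear. It also gives more. The instances in [6] have $\mathcal A=\mathcal B=\{d,-d\}$ for an integer vector $d$, and they can be solved in pseudopolynomial time. We obtain hardness with entries of absolute value at most 2, for disjoint sets with intersecting convex hulls, which are the sets for which the model was designed (Corollary 3.1).

The ingredients are classical. Writing a clause as a linear inequality is Karp's reduction of satisfiability to 0-1 integer programming [3]. Our construction is that encoding in $\pm1$ variables, with the usual device of an extra coordinate to carry the constant terms. When $\mathcal B=\{0\}$, the question becomes that of training a perceptron with $\pm1$ weights, and the intractability of training with binary weights is well known; see Pitt and Valiant [8] for 0-1 weights. What we contribute is the direct application of this encoding to (1.1). The proof of Theorem 2.1 assumes none of these results. It uses only Cook's theorem [1], [2, Theorem 2.1]: *it is NP-complete to decide whether a Boolean formula in conjunctive normal form is satisfiable.*

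We use the notation of [6]. Thus $xy$ is a scalar product, $A_i$ is row $i$ of $A$, and $e$ is a vector of ones. A *sign vector* is an element of $\{-1,1\}^n$. The dimension $n$ is part of the input. A formula is a nonempty list of clauses, and a clause is a nonempty set of literals $x_j$ or $\bar x_j$. The empty cases are trivial to decide, so excluding them does not affect Cook's theorem.

**2. Pattern sets from Boolean formulas.** The idea can be seen on one clause. If $1$ stands for true and $-1$ for false, then $x_1\vee\bar x_2\vee x_3$ holds exactly when $c_1-c_2+c_3+2\ge0$. The constant in such an inequality is never negative. It can therefore be carried by an extra coordinate, and no constraint is needed to fix the sign of that coordinate.

THEOREM 2.1. [6] *Given matrices $A$ and $B$ with rational entries, it is NP-complete to decide whether $\mu(A,B)\le0$.*

*Proof.* The conditions $-e\le c\le e$ and $\|c\|_2^2\ge n$ hold exactly when $c$ is a sign vector. Choosing the best $\alpha$ and $\beta$ for each $c$ gives

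$$\mu(A,B)=\min_{c\in\{-1,1\}^n}\Big(\max_j B_jc-\min_i A_ic\Big). \tag{2.1}$$

Hence the problem is in NP, with a sign vector as certificate.

Now take a formula in the variables $x_1,\dots,x_{n-1}$ with clauses $C_1,\dots,C_m$, where $C_i$ has $q_i\ge1$ literals. Let $B$ be a single zero row, and construct $A$, in polynomial time, by the rule

$$A_ic:=\sum_{x_j\in C_i}c_j-\sum_{\bar x_j\in C_i}c_j+(q_i-1)c_n,\qquad i=1,\dots,m. \tag{2.2}$$

By (2.1), $\mu(A,B)\le0$ if and only if $Ac\ge0$ for some sign vector $c$. The last column of $A$ is nonnegative, so we may restrict (2.1) to sign vectors with $c_n=1$. These correspond to the truth assignments, with $x_j$ true when $c_j=1$. If the assignment makes $t_i$ literals of $C_i$ true, then

$$A_ic=t_i-(q_i-t_i)+(q_i-1)=2t_i-1. \tag{2.3}$$

Thus $Ac\ge0$ exactly when every clause has a true literal, and $\mu(A,B)\le0$ exactly when the formula is satisfiable. By Cook's theorem the problem is NP-hard. ■

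This completes the proof of the main theorem. As an illustration, the unsatisfiable formula $(x_1\vee x_2)\wedge\bar x_1\wedge\bar x_2$ gives

$$A=\begin{bmatrix}1&1&1\\-1&0&0\\0&-1&0\end{bmatrix},\qquad B=\begin{bmatrix}0&0&0\end{bmatrix}. \tag{2.4}$$

For a sign vector $c$, the last two inequalities of $Ac\ge0$ force $c_1=c_2=-1$. The first then fails for both values of $c_3$.

**3. Linearly inseparable pattern sets.** The program (1.1) is intended for disjoint sets whose convex hulls meet. To reach this case we add two points whose midpoint is the origin. To bound the entries we start from 3-satisfiability, the restriction of satisfiability to clauses of exactly three literals, which is also NP-complete [2, Theorem 3.1].

COROLLARY 3.1. *Deciding whether $\mu(A,B)\le0$ remains NP-complete when all of the following hold:*

*(i) $\mathcal B=\{0\}$ and $0\notin\mathcal A$;*

*(ii) the origin is the midpoint of two points of $\mathcal A$;*

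*(iii) all entries of $A$ lie in $\{-1,0,1,2\}$, and each row has at most four nonzero entries.*

*In particular, the problem is strongly NP-complete for disjoint sets with intersecting convex hulls.*

*Proof.* Conditions (i)–(iii) can be checked in polynomial time, so the restricted problem is in NP. Apply (2.2) to a formula with all $q_i=3$. The rows obtained satisfy (iii), and they are nonzero because their last entry is 2. Append two zero columns to $A$ and $B$, and add to $A$ the rows $w$ and $-w$, where

$$w:=(0,\dots,0,1,1)\in R^{n+2}.$$

Now (i)–(iii) hold. The new rows add to the system $Ac\ge0$ only the condition $c_{n+1}+c_{n+2}=0$. The choice $c_{n+1}=1$, $c_{n+2}=-1$ meets this condition and affects no other row. Hence the minimum is still nonpositive exactly when the formula is satisfiable. ■

We turn finally to the tractable model of [6],

$$\min_{c,\alpha,\beta}\left\{\beta-\alpha \;\middle|\; Ac\ge e\alpha,\ Bc\le e\beta,\ \|c\|_\infty=1\right\}. \tag{3.1}$$

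The argument below is that of [6] in condensed form. It uses the theorem of Khachiyan [4] that a linear program with rational data can be solved in polynomial time.

THEOREM 3.2. [6] *Let $A$ and $B$ have rational entries. Each of the $2n$ linear programs*

$$\min_{c,\alpha,\beta}\left\{\beta-\alpha \;\middle|\; Ac\ge e\alpha,\ Bc\le e\beta,\ -e\le c\le e,\ c_i=\sigma\right\}, \tag{3.2}$$

*where $1\le i\le n$ and $\sigma\in\{-1,1\}$, has a solution, and a solution of least value among them solves (3.1). Consequently (3.1) is solvable in polynomial time.*

*Proof.* Each program (3.2) is feasible, since $\alpha$ can be taken small and $\beta$ large. Its objective is at least $(B_1-A_1)c\ge-\|B_1-A_1\|_1$, so it has a solution. The set $\{c\mid\|c\|_\infty=1\}$ is the union of the $2n$ facets of the cube. Hence the feasible region of (3.1) is the union of the feasible regions of the programs (3.2), and its minimum is the least of their minima. ■

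**4. Conclusions.** The NP-completeness theorem of [6] follows from Cook's theorem and the identity (2.3), without the partition problem or any encoding by large integers. The same construction shows that the 2-norm model (1.1) remains hard for disjoint, linearly inseparable sets with small integer coordinates, even when one set is a single point.
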